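# Linear Satisfiability Layers with Globally Convergent Gradient Descent for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A satisfiability layer forces the output of a neural network to obey linear constraints. We ask whether gradient descent through such a layer still minimizes the loss. For every polytope with a known interior point, we give a closed-form layer through which gradient descent on the scores, with a small constant step, minimizes every smooth convex loss from every initialization at rate $O(k^{-1/2})$. In dimension at least two, this exponent is optimal among radial layers with a Lipschitz Jacobian. The guarantee extends to full-batch training of sufficiently wide two-layer networks with well-conditioned initial features, when the batch shares one normalizer.

For entropic layers, including LinSAT with 0/1 coefficients, we determine exactly when convergence from every initialization holds for generic losses: at every feasible point, the sum of the tight inward normals must be a feasible direction. Two sets of marginals already violate this condition, and training from zero scores can then end at an $O(1/l)$ fraction of the optimal reward on $l$ variables. We also give a convex regularizer that works on every polytope, without a rate.

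## 1 Introduction

Constraints can be built into a network by a final layer that maps unconstrained scores to feasible points. Wang et al. (2023) introduced such a layer, LinSAT, for packing, covering and equality constraints, by extending the Sinkhorn algorithm to several sets of marginals. They stress two benefits: the gradient is exact, and constraint satisfaction is decoupled from the learning objective.

The second benefit depends on training as well as on the forward pass. If the loss is convex and the network can produce arbitrary scores, gradient descent ought to find the best feasible output. But the best output usually lies on the boundary of the feasible set. There the scores diverge and the Jacobian of the layer degenerates, so a vanishing gradient does not certify optimality. An ablation of Wang et al. that trains the scores directly reports poor local optima. Their routing loss is nonconvex, so it does not reveal whether the layer is at fault.

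We show that the layer can be at fault even for a linear loss, and that a different layer removes the problem on every polytope.

*Table 1. Gradient descent on free scores, for smooth convex losses.*

| Layer | Forward pass | Optimal from every start? | Rate |
|---|---|---|---|
| Entropic (e.g. LinSAT, 0/1 coefficients) | iterative | for generic losses, iff the constraints are inward (Theorem 3.4) | – |
| Exponential barrier (ours) | convex program | on every polytope (Theorem 3.5) | – |
| Radial (ours) | closed form | on every polytope (Theorem 3.2) | $O(k^{-1/2})$ |

**Our contributions are as follows.**

1) Given an interior point, we construct an exactly feasible layer that costs one matrix-vector product. Gradient descent through it reaches loss gap $\epsilon$ in $O(\epsilon^{-2})$ steps for smooth convex losses, and an $\epsilon$-KKT point in $O(\epsilon^{-5})$ steps for smooth nonconvex losses. The layer and the step size do not depend on $\epsilon$, and the scores are not assumed to stay bounded. In dimension at least two, no radial layer with a Lipschitz Jacobian has a better convex rate.

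2) We give a necessary and sufficient condition for an entropic layer to have no spurious attractors, for generic losses. We also give one regularizer that has none on any polytope.

3) We apply the results to wide networks, to two sets of marginals, and to the portfolio constraints of Wang et al.

## 2 Related Work

**Optimization Layers** solve a convex program in the forward pass (Amos & Kolter, 2017). Entropic versions include LinSAT and GLinSAT (Zeng et al., 2024). Lin, Chen & Wang (2026) prove smoothness and universal approximation for general Legendre regularizers. For Euclidean projection layers, Yang et al. (2026) prove that cluster points of Adam are critical for the training loss, assuming bounded iterates. We study optimality in the output space, where the relevant iterates are unbounded.

**Radial Layers** scale the scores toward an interior point. This idea is not ours: see the gauge map of Tabas & Zhang (2022) and RAYEN (Tordesillas et al., 2023). The closest construction is the soft-radial projection of Schneider & Kuhn (2026), which maps into the interior to avoid rank-deficient Jacobians. Gauges also underlie dedicated first-order methods with rates (Renegar, 2016; Grimmer, 2024), including projected descent on a ball homeomorphic to the feasible set (Liu et al., 2025).

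We claim no new complexity bound for convex optimization. What is new, to our knowledge, is a fixed layer for an arbitrary polytope through which unmodified gradient descent is globally optimal at a polynomial rate. We use log-sum-exp smoothing (Nesterov, 2005), and we track the weight norm as in analyses of normalization layers (Arora et al., 2019).

**Gradient Descent Through Softmax** converges globally for tabular policies (Agarwal et al., 2021; Mei et al., 2020). With linear features it can fail, and sufficient conditions are known (Mei et al., 2023; Lin et al., 2025). Li et al. (2026) study the Sinkhorn parametrization near the vertices of the Birkhoff polytope. Our entropic analysis borrows the device of subtracting a $\log t$ drift from Soudry et al. (2018).

## 3 Methodology

Sec. 3.1 fixes the setting. Sec. 3.2 presents the radial layer with its convergence theorem, and Sec. 3.3 proves the matching lower bound. Sec. 3.4 treats layers defined by convex programs.

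### 3.1 Preliminaries: Training Through a Layer

Let $P$ be a polytope of positive dimension. Equalities are handled by working in its affine hull, identified with $\mathbb R^d$. Place the origin at an interior point and rescale so that

$$P=\{x:\langle a_j,x\rangle\le1,\ j=1,\dots,m\},\qquad \|a_j\|\le1,\qquad \|x\|\le\kappa\ \text{ on }P .$$

Thus $\kappa\ge1$ bounds the aspect ratio of $P$ about the chosen point. An interior point can be found once by linear programming.

A *smooth loss* is a $C^2$ function $f$ on $\mathbb R^d$ with bounded Hessian. It is *normalized* if $\|\nabla f\|\le1/\kappa$ on $P$ and $\|\nabla^2f\|\le1/\kappa^2$ everywhere. Multiplying $f$ by a constant achieves this. Define

$$\operatorname{gap}(x)=\max_{x'\in P}\langle\nabla f(x),x-x'\rangle .$$

The gap vanishes exactly at KKT points. For convex $f$ it is at least $f(x)-\min_Pf$.

A *layer* is a map $y\mapsto x(y)\in P$. We write $F(y)=f(x(y))$. Gradient descent on the scores is $y_{k+1}=y_k-\eta\nabla F(y_k)$, and we set $x_k=x(y_k)$ and $E_k=f(x_k)-\min_Pf$. A step $\eta>0$ is *admissible* if $\nabla F$ is $1/\eta$-Lipschitz. In that case $F(y_{k+1})\le F(y_k)-\frac\eta2\|\nabla F(y_k)\|^2$.

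### 3.2 A Closed-Form Layer for Every Polytope

Let $\beta=\log m$. The *radial layer* is

$$u_j=\max\{\langle a_j,y\rangle,0\},\qquad \omega(y)=\Big(1+\frac1\beta\log\sum_{j=1}^m e^{\beta u_j^2}\Big)^{1/2},\qquad x(y)=\frac{y}{\omega(y)} .\tag{1}$$

We have $1+\max_ju_j^2\le\omega^2\le2+\|y\|^2$. The first inequality shows that the output is strictly feasible.

**Lemma 3.1.** *Let $f$ be normalized. At $x=x(y)$ put $g=\nabla f(x)$, $\mu=\langle g,x\rangle$ and $v=\omega\nabla F(y)$. Then:*

*(i) $\operatorname{gap}(x)\le\kappa\|v\|+2\kappa\max\{\mu,0\}$.*

*(ii) $\langle\nabla F(y),y\rangle=\delta\mu$ for some $\delta\in[\omega^{-2},2\omega^{-2}]$.*

*(iii) $\|\nabla F\|\le2$, and $\nabla F$ is $L$-Lipschitz with $L=9+2\log m$.*

*Proof.* Let $\pi_j\propto e^{\beta u_j^2}$ be a probability vector, with entropy $H\in[0,\beta]$. Then

$$\omega^2=1+H/\beta+\sum_j\pi_ju_j^2,\qquad p:=\nabla\omega=\frac1\omega\sum_j\pi_ju_ja_j .$$

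Since $u_j\le\omega$, we have $\|p\|\le1$, and $-\kappa\le\langle p,x'\rangle\le1$ for all $x'\in P$. Also $\langle p,x\rangle=1-\delta$, where $\delta=(1+H/\beta)/\omega^2$. The Jacobian of the layer is $Dx=(I-xp^\top)/\omega$, so $v=g-\mu p$.

For $x'\in P$,

$$\langle g,x-x'\rangle=-\langle v,x'\rangle+\mu\,(1-\langle p,x'\rangle).$$

The last factor lies in $[0,2\kappa]$, which proves (i). Part (ii) is the identity $\langle\nabla F,y\rangle=\langle v,x\rangle=\delta\mu$.

For (iii), $|\mu|\le1$ gives $\|\nabla F\|\le2$. The gradient is continuous, and off the hyperplanes $\langle a_j,y\rangle=0$ we have

$$\nabla^2F=Dx^\top\nabla^2f\,Dx-\frac\mu\omega Dp-\frac{p\nabla F^\top+\nabla Fp^\top}{\omega},$$

$$\omega\,Dp=\sum_{j:u_j>0}\pi_ja_ja_j^\top+2\beta\operatorname{Cov}_\pi(u_ja_j)-pp^\top .$$

The second matrix is a difference of positive semidefinite matrices and has norm at most $1+2\beta\omega^2$. The three terms of $\nabla^2F$ therefore have norms at most $4$, $1+2\beta$ and $4$. ∎

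Parts (i) and (ii) give the mechanism. At a suboptimal output, either $\|v\|$ is large, or descent shrinks the scores and so restores the Jacobian.

**Convergence of Training.** We allow the scores to come from a linear last layer with weights $w_k$, whose features $M_k$ may change during training. A *training run* with parameters $0<\eta\le1/L$ and $\sigma\in(0,1]$ is a sequence satisfying

$$y_k=M_kw_k,\qquad \sigma^2I\preceq M_kM_k^\top\preceq I,\qquad w_{k+1}=w_k-\eta M_k^\top\nabla F(y_k),$$

$$F(y_{k+1})\le F(y_k)-\tfrac\eta2\|M_k^\top\nabla F(y_k)\|^2 .\tag{2}$$

By Lemma 3.1(iii), inequality (2) is automatic when $M_k$ is constant. Gradient descent on free scores is the case $M_k=I$, $\sigma=1$.

**Theorem 3.2 (Global Convergence).** *There is an absolute constant $C$ such that the following hold for every polytope, every normalized loss and every training run of $K\ge1$ steps through the layer (1).*

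*(a) If $f$ is convex on $\mathbb R^d$, then*

$$E_K\le C\left(\frac{\kappa^{5/2}}{\sigma^2\sqrt{\eta K}}+\frac{\kappa(1+\|w_0\|^4)}{\eta K}\right).$$

*(b) Without convexity, $\min_{k<K}\operatorname{gap}(x_k)\le\epsilon$ as soon as*

$$\eta K\ge C\left(\frac{\kappa^5}{\sigma^4\epsilon^5}+\frac{\kappa(1+\|w_0\|^4)}{\epsilon}\right).$$

*Proof.* The sequence $E_k$ is nonincreasing, and both $E_k$ and the gap are at most 2. Put

$$N_k=2+\|w_k\|^2+2\eta E_k,\qquad A=8\kappa^2/\sigma^2 .$$

Then $\omega_k^2\le N_k$ and $N_0\le3+\|w_0\|^2$. Expanding $\|w_{k+1}\|^2$ and using Lemma 3.1(ii) and (2) gives

$$N_{k+1}\le N_k-2\eta\delta_k\mu_k .\tag{3}$$

(a) Let $\epsilon=E_K>0$. Call a step $k<K$ *sliding* if $\|v_k\|\ge E_k/(2\kappa)$, and *retreating* otherwise. By Lemma 3.1(i), a retreating step has $\mu_k\ge\epsilon/(4\kappa)$. Hence it satisfies

$$N_k-N_{k+1}\ge\frac{\eta\epsilon}{2\kappa N_k}.\tag{4}$$

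At a sliding step, (2) and then (3) give

$$\frac\eta{\omega_k^2}\le A\frac{E_k-E_{k+1}}{E_k^2},\qquad N_{k+1}-N_k\le4A\max\{-\mu_k,0\}\frac{E_k-E_{k+1}}{E_k^2}.\tag{5}$$

*Counting sliding steps.* We have $\sum_{k<K}(E_k-E_{k+1})/E_k^2\le\int_\epsilon^\infty E^{-2}dE=1/\epsilon$. Since $|\mu_k|\le1$, it follows that $N_k\le N_0+4A/\epsilon$ throughout. Summing the first inequality of (5) bounds the number of sliding steps by

$$\frac{A(N_0+4A/\epsilon)}{\eta\epsilon}.$$

*Counting retreating steps.* Let $x^*$ minimize $f$ on $P$, and put $g^*=\nabla f(x^*)$ and $\mu^*=\langle g^*,x^*\rangle$. Optimality and convexity give $0\le\langle g^*,x_k-x^*\rangle\le E_k$. The standard inequality for smooth convex functions gives

$$\frac{\kappa^2}2\|g_k-g^*\|^2\le E_k-\langle g^*,x_k-x^*\rangle\le E_k .$$

Therefore $|\mu_k-\mu^*|\le\sqrt{2E_k}+E_k\le3\sqrt{E_k}$.

Suppose there is a retreating step, and let $i$ be the last one. Since $\mu_i>0$, every $k\le i$ satisfies $\mu_k\ge-6\sqrt{E_k}$. By (5), the increases of $N_k$ up to step $i$ total at most

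$$24A\int_\epsilon^\infty E^{-3/2}dE=48A/\sqrt\epsilon .$$

Put $N'=N_0+48A/\sqrt\epsilon$. Up to step $i$, both $N_k$ and the total of its decreases are at most $N'$. By (4), there are at most $2\kappa N'^2/(\eta\epsilon)$ retreating steps.

Adding the two counts gives $\eta K\le C(\kappa A^2/\epsilon^2+\kappa N_0^2/\epsilon)$. Solving for $\epsilon$ proves (a).

(b) Suppose the gap exceeds $\epsilon$ for all $k<K$. Now call a step sliding if $\|v_k\|\ge\epsilon/(2\kappa)$. Then (4) still holds, and (5) holds with $\epsilon^2$ in place of $E_k^2$. So $N_k$ and the total of its decreases are at most $N''=N_0+8A/\epsilon^2$. The same two counts give $\eta K\le2AN''/\epsilon^2+2\kappa N''^2/\epsilon$, which proves (b). ∎

With $\eta=1/L$, the number of constraints enters only through $\log m$, and the dimension only through $\kappa$.

### 3.3 Optimality of the Rate Among Radial Layers

Call a layer *radial* if $x(y)$ is always a nonnegative multiple of $y$.

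**Theorem 3.3.** *Let $d\ge2$, and let $f$ be linear with a unique minimizer on $P$. For every radial layer with a globally Lipschitz Jacobian, every admissible step and every initialization, gradient descent on the scores satisfies $\limsup_k\sqrt k\,E_k>0$.*

*Proof.* Write $E=F(y)-\min_Pf$. Each slack $1-\langle a_j,x(y)\rangle$ is a nonnegative function of $y$ with Lipschitz gradient. Hence

$$\|Dx^\top a_j\|^2\le C(1-\langle a_j,x\rangle).$$

The minimizer $x^*$ is a vertex, so its tight normals span $\mathbb R^d$. By uniqueness, their slacks are at most $CE$ on $P$. Thus $\|Dx\|^2\le CE$.

For $y\ne0$ and a unit vector $e\perp y$, radiality gives $\langle e,Dx\,e\rangle=\|x\|/\|y\|$. Since $x^*\neq0$, we obtain $E\ge c/\|y\|^2$ whenever $E$ is small.

Suppose $E_k=o(k^{-1/2})$. Descent and Cauchy–Schwarz give $\|y_{2k}-y_k\|\le\sqrt{2\eta kE_k}=o(k^{1/4})$. Summing shows that $\|y_k\|=o(k^{1/4})$ along powers of two. This contradicts $E_k\ge c/\|y_k\|^2$. ∎

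### 3.4 Layers Defined by Convex Programs

An optimization layer has the form $x(y)=\arg\max_{x\in P}\{\langle y,x\rangle-h(x)\}$. Unlike (1), it approaches the solution of a linear program when the scores are divided by a small temperature.

**Entropic Layers.** Describe $P$ by slacks $s_j(x)=\langle n_j,x\rangle+b_j\ge0$, all positive on its interior. Redundant slacks are allowed, and their scale matters. The *entropic layer* uses $h=\sum_j(s_j\log s_j-s_j)$.

For equality constraints with 0/1 coefficients, the regularized problem in Sec. 3.2 of Wang et al. is the case with slacks $x_i$ and $1-x_i$. Inequalities add further slacks (see Sec. 6). We consider the layer at convergence and absorb the temperature into the step size. Admissible steps exist by Lemma A.1.

Let $N(x)=\{j:s_j(x)=0\}$ and $\nu(x)=\sum_{j\in N(x)}n_j$. We call the constraints *inward at $x$* if

$$\langle n_j,\nu(x)\rangle\ge0\quad\text{for all }j\in N(x).\tag{6}$$

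**Theorem 3.4 (Criterion for Entropic Layers).** *Consider gradient descent on the scores of an entropic layer.*

*(a) Suppose (6) holds at every point of $P$, and let $f$ be a smooth loss. For almost every $\ell\in\mathbb R^d$, training on $f+\langle\ell,\cdot\rangle$ converges to a KKT point, for every admissible step and every initialization. For convex $f$ the limit is a global minimizer.*

*(b) Suppose (6) fails at some point. There is a nonempty open set of targets $x^\dagger\in\mathbb R^d$ such that, for the loss $\frac12\|x-x^\dagger\|^2$ and every admissible step, a nonempty open set of initializations converges to a suboptimal point. If (6) fails at a vertex, the same holds for a nonempty open set of linear losses.*

The proof is in Appendix A. Its main step magnifies the trajectory near its limit by the elapsed time $t$. In the time variable $\log t$, the result is again a descent through an entropic layer, now on the tangent cone. The new loss is linear plus a logarithmic barrier whose weights are the numbers in (6).

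**A Regularizer for Every Polytope.** Optimization layers as a class do not share this failure. Return to the slacks $s_j=1-\langle a_j,x\rangle$, and put $B=\sum_j1/s_j$.

**Theorem 3.5.** *Let $h=e^B$. For every polytope and every smooth loss, admissible steps exist. With any of them and any initialization, $\liminf_k\operatorname{gap}(x_k)=0$. In particular, $E_k\to0$ if $f$ is convex.*

*Proof.* Constants may depend on $P$, $f$ and $\eta$. We have $cI\preceq\nabla^2B\preceq2B^3I$. So the Jacobian $(\nabla^2h)^{-1}$ is $O(e^{-B})$, and its derivative in $y$ is $O(e^{-2B}B^6)$. Both are bounded, so $\nabla F$ is Lipschitz.

Let $b=\nabla B=\sum_ja_j/s_j^2$, so that $y=e^Bb$. Since $\|b\|\le B^2$ and $\langle b,x\rangle\ge B^2/m-B$, we have $\|b\|\asymp B^2$ for large $B$. Moreover, $B$ is large whenever $\|y\|$ is.

Put $\rho=\langle y,\nabla F\rangle$ and $z=B\|y\|\|\nabla F\|$. The identity $\nabla f=\nabla^2h\,\nabla F$ reads

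$$\nabla f=e^B\nabla^2B\,\nabla F+\rho b .$$

For large $\|y\|$ this gives $\|\nabla f-\rho b\|\le Cz$, and hence $|\rho|\le C(1+z)/B^2$. For $x'\in P$,

$$\langle b,x-x'\rangle=\sum_j\frac{s_j(x')-s_j(x)}{s_j(x)^2}\ge-B.$$

Therefore $\rho\le0$ implies $\operatorname{gap}(x)\le Cz+C/B$.

Suppose the gap is eventually at least $\epsilon>0$. If $\|y_k\|$ is large and $\rho_k\le0$, then $z_k\ge c\epsilon$. In that case $|\rho_k|\le C_\epsilon z_k^2/B_k^2=C_\epsilon\|y_k\|^2\|\nabla F(y_k)\|^2$. So for either sign of $\rho_k$, large $\|y_k\|$ implies

$$\|y_{k+1}\|^2\le\|y_k\|^2\big(1+C_\epsilon\|\nabla F(y_k)\|^2\big).$$

The squared gradients are summable, so $y_k$ is bounded. Then $\nabla^2h(x_k)$ is bounded and $\nabla f(x_k)\to0$, a contradiction. ∎

## 4 Case Study I: Wide Networks on a Batch of Instances

### 4.1 Constraint Formulation

Take $n$ inputs $\zeta_i$ with $\|\zeta_i\|\le1$. Each has its own polytope $P_i\subset\mathbb R^{d_0}$, in the form of Sec. 3.1 with aspect ratio at most $\kappa_0$. We apply (1) to $P=\prod_iP_i$, for which $\kappa=\sqrt n\,\kappa_0$. The batch thus shares one normalizer.

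After training, store the sum $S$ of the exponentials in (1). For a new input, use the larger of $S$ and that input's own sum. This is always feasible, and it reproduces the training outputs.

### 4.2 Training Guarantee

The scores are $Y=W\Phi(\theta)$, where $\Phi(\theta)_{ri}=\tanh\langle\theta_r,\zeta_i\rangle/\sqrt{nD}$ and $r=1,\dots,D$ indexes the hidden units.

**Corollary 4.1.** *Let $f$ be normalized, $W_0=0$, $\Phi(\theta_0)^\top\Phi(\theta_0)\succeq4\sigma^2I$ and $D\ge4K^2/\sigma$. Then $K$ steps of full-batch gradient descent on $(W,\theta)$ with $\eta=1/(2L)$ satisfy Theorem 3.2.*

*Proof.* In Frobenius norm, $\|\Phi\|\le1$, and the first two derivatives of $\Phi$ are at most $D^{-1/2}$. Since $\|\nabla F\|\le2$, we have $\|W_k\|\le K$ for $k\le K$. The gradient in $\theta$ is then at most $2K/\sqrt D$. So $\Phi$ moves by at most $K^2/D\le\sigma$, and its singular values stay in $[\sigma,1]$.

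On $\|W\|\le K$, the joint gradient has Lipschitz constant at most $L(1+K^2/D)+2(1+K)/\sqrt D\le2L$. This gives (2). ∎

For Gaussian $\theta_0$ and pairwise non-parallel unit inputs, $\Phi^\top\Phi$ has a positive definite limit as $D\to\infty$ (Du et al., 2019). The hypothesis then holds with probability tending to one, with $\sigma$ independent of $D$.

**Why the Normalizer Is Shared.** Let $\phi:\mathbb R\to(-1,1)$ be any $C^1$ bijection whose derivative is positive, and nonincreasing on $[0,\infty)$. Examples are $\tanh$ and the layer (1) for an interval. Apply $\phi$ separately to two instances, with frozen features and loss

$$MM^\top=\tfrac16\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad f(x)=-x^{(1)}+x^{(2)}/4 .$$

Write $\phi_i'=\phi'(y^{(i)})$. If $y^{(2)}\ge y^{(1)}\ge0$, one step increases $y^{(1)}$ by $\frac\eta6(\phi_1'-\frac12\phi_2')\ge\frac\eta{12}\phi_1'$. It increases $y^{(2)}-y^{(1)}$ by $\frac\eta6(\phi_1'-\frac34\phi_2')>0$. From zero weights both scores therefore diverge, and the second instance converges to its worst output.

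## 5 Case Study II: Two Sets of Marginals

### 5.1 Constraint Formulation

A single cardinality constraint on $[0,1]^l$ satisfies (6). Indeed, $\nu$ is then the centered version of a vector with entries in $\{-1,0,1\}$, whose mean has absolute value at most one.

Now take two constraints, which LinSAT encodes as two sets of marginals. Each involves its own *good* variable, its own $a$ *idle* variables, and one variable *shared* with the other constraint. Each requires its variables to sum to $1/2$. There are $l=2a+3$ variables.

The rewards per unit are 1 for good variables, 0 for idle variables and $R$ for the shared variable. Reward $R/2$ is feasible.

### 5.2 Training from Zero Scores

**Theorem 5.1.** *There is $c_0>0$ such that the following holds for all large $a$ and $R=c_0a$. With any step $0<\eta\le1$, gradient ascent from zero scores through the entropic layer with slacks $x_i,1-x_i$ converges to reward 1. This is an $O(1/l)$ fraction of the optimum.*

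*Proof.* By symmetry there are three outputs $x_G,x_I,x_S\le1/2$ and three scores. The odds $o_i=x_i/(1-x_i)$ lie in $[x_i,2x_i]$. For a multiplier $\lambda$ they equal $e^{y_G+\lambda}$, $e^{y_I+\lambda}$ and $e^{y_S+2\lambda}$.

Put $D_i=x_i(1-x_i)\in[x_i/2,x_i]$. One step changes the scores by

$$\Delta y_G=\eta D_G(1-\pi),\quad \Delta y_I=-\eta D_I\pi,\quad \Delta y_S=\eta D_S(R-2\pi),\qquad \pi=\frac{D_G+RD_S}{D_G+aD_I+2D_S}.$$

Thus $y_I\le0$ and $y_G+ay_I+y_S=0$ at all times. Let $u=e^{y_G-y_I}/a$. It starts at $1/a$ and is within a factor 2 of $x_G/(ax_I)$. In particular $ax_I\le\min\{1,1/u\}$.

We prove by induction that $y_S\le1$. While this holds, $-y_I\le(1+\log(au))/a$. For $a\ge4$ we get

$$x_S\le e^{y_S-2y_I}o_I^2\le Ca^{-2}\min\{1,u^{-3/2}\}.\tag{7}$$

For large $a$ we have $x_S\le1/4$, so $x_G\asymp\min\{1,u\}$ and $ax_I\asymp\min\{1,1/u\}$. Then (7) gives $RD_S\le aD_I/2$. The denominator of $\pi$ is at most 1, so $1-\pi\ge aD_I/2$. Hence

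$$\Delta\log u\ge c\eta\min\{u,1/u\}.$$

While $u\le1$, the quantity $1/u$ falls by at least $c\eta/2$ per step. Afterwards $u$ grows by at least $c\eta$ per step. Summing (7) over the steps so far bounds the next value of $y_S$ by $\sum\eta Rx_S\le CR/a$. This is at most 1 for small $c_0$, which closes the induction.

So $u\to\infty$. Therefore $x_S\to0$, $x_I\to0$ and $x_G\to1/2$. ∎

About the point with equal coordinates, this polytope has $\kappa=O(l)$. Through the layer (1), gradient ascent from zero therefore comes within $\epsilon$ of the optimum in $\operatorname{poly}(l)/\epsilon^2$ steps.

## 6 Case Study III: Portfolio Allocation

### 6.1 Constraint Formulation

Wang et al. require $\sum_{i=1}^lx_i=1$ and $\sum_{i\in\mathcal C}x_i\ge\vartheta$, with $l=494$, $|\mathcal C|=6$ and $\vartheta=1/2$.

In their encoding, the dummy entry of the covering constraint has odds $(T-\sum_{\mathcal C}x_i)/(\sum_{\mathcal C}x_i-\vartheta)$ at a feasible limit, for a constant $T>1$. Each normalization for this constraint multiplies these odds, and the odds of the assets in $\mathcal C$, by the same factor. The limit is therefore the entropic layer with slacks $x_i$, $1-x_i$, $\sum_{\mathcal C}x_i-\vartheta$ and $T-\sum_{\mathcal C}x_i$.

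### 6.2 Spurious Attractors

**Corollary 6.1.** *Let $|\mathcal C|\ge3$ and $0<\vartheta<1$, with at least two assets outside $\mathcal C$. Maximize a linear return through this layer with an admissible step, and let $i$ be the unique best asset in $\mathcal C$. For every asset $j\notin\mathcal C$ with a higher return than $i$, the portfolio $\vartheta e_i+(1-\vartheta)e_j$ attracts a nonempty open set of initializations.*

*Proof.* We apply Lemma A.5. Let $Z$ be the centering map, and let $O$ be the set of assets outside $\mathcal C$ other than $j$. At this vertex $\nu=Z(\mathbf 1_{\mathcal C}-e_i-e_j)$.

Put $\lambda=(|\mathcal C|-2)/(|\mathcal C|+1)\in(0,1)$ and $q=\lambda Z\mathbf 1_O$. The vector $\nu+q$ has entries $1-\lambda$ on $\mathcal C\setminus\{i\}$, $-\lambda$ at $i$, $-1-\lambda$ at $j$, and 0 on $O$. It is a feasible direction orthogonal to $q$, and $q$ is a nonnegative combination of tight normals. So $\nu+q$ is the projection of $\nu$ onto the tangent cone.

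The feasible directions orthogonal to $q$ are generated by $e_i-e_j$ and by $e_k-e_i$ for $k\in\mathcal C\setminus\{i\}$. Each strictly lowers the return, as Lemma A.5 requires. ∎

The condition does not involve the returns of the assets in $O$, which may be arbitrarily higher.

## 7 Conclusion and Outlook

For smooth convex losses, linear constraints can be enforced in one shot without losing the global convergence of gradient descent. For generic losses, entropic layers have this property exactly when their constraints are inward.

Our results are theoretical. They concern exact full-batch gradients and losses that are smooth up to the boundary, which excludes cross-entropy. The radial layer needs an interior point, and the network guarantee needs a shared normalizer. It remains open whether minibatch training has a similar guarantee, and whether an efficient non-radial layer attains a rate close to $1/k$ on every polytope.

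## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- Amos, Kolter. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.
- Arora, Li, Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- Ben-Tal, Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- Cominetti, San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.
- Du, Lee, Li, Wang, Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
- Grimmer. Radial duality, parts I and II. *Math. Program.*, 2024.
- Li, Sha, Yang. The Birkhoff geometry of manifold-constrained hyper-connections. arXiv:2610.06653, 2026.
- Lin, Chen, Wang. Smooth learning with hard constraints via Legendre-regularized policies. arXiv:2607.24007, 2026.
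- Lin, Mei, et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.
- Liu, Liang, Chen. Fast projection-free approach (without optimization oracle) for optimization over compact convex set. *NeurIPS*, 2025.
- Mei, Xiao, Szepesvári, Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Mei, Dai, et al. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.
- Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.
- Schneider, Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
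- Tabas, Zhang. Computationally efficient safe reinforcement learning for power systems. *ACC*, 2022.
- Tordesillas, How, Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv, 2023.
- Wang, Zhang, Guo, Chen, Yang, Yan. LinSATNet: The positive linear satisfiability neural networks. *ICML*, 2023; arXiv:2407.13917.
- Yang, Gu, Yuan. Efficient and provably convergent end-to-end training of deep neural networks with linear constraints. arXiv:2605.11526, 2026.
- Zeng et al. GLinSAT: The general linear satisfiability neural network layer by accelerated gradient descent. *NeurIPS*, 2024.

## A Proof of Theorem 3.4

Notation introduced here is local to the appendix.

### A.1 Reduction to the Tangent Cone

A *system* is a finite family of affine slacks whose normals span the space and which are all positive at some point. Its polyhedron $P$ may be unbounded. The entropic layer is the inverse of $\nabla h=\sum_jn_j\log s_j$, and its Jacobian is $J=(\sum_jn_jn_j^\top/s_j)^{-1}$.

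**Lemma A.1.** *Each system has a constant $\chi$ with $\|Jn_j\|\le\chi s_j$ everywhere. Consequently:*

*(i) Each $\log s_j$ is $\chi$-Lipschitz in $y$.*

*(ii) $\|J\|\le C\max_js_j$ and $\|J(y')-J(y)\|\le(e^{\chi\|y'-y\|}-1)\|J(y)\|$.*

*(iii) Every vector $g$ equals $\sum_j\lambda_jn_j$, where $\lambda_j=\langle n_j,Jg\rangle/s_j$ and $|\lambda_j|\le\chi\|g\|$.*

*Proof.* We use the following fact (Ben-Tal & Teboulle, 1990). If $A$ has full column rank and $D$ is positive diagonal, then $(A^\top DA)^{-1}A^\top D$ is a convex combination of the inverses of the nonsingular square row submatrices of $A$, padded with zeros. For rows $n_j$ and $D=\operatorname{diag}(1/s_j)$, its columns are $Jn_j/s_j=\nabla_y\log s_j$. This gives the bound and (i). Parts (ii) and (iii) follow from the formula for $J^{-1}$. ∎

Fix $\bar x\in P$. Let $N=N(\bar x)$, $\nu=\nu(\bar x)$ and $V=\operatorname{span}\{n_j:j\in N\}$, and let $\Pi$ project onto $V$. The point $\bar x$ is *critical* if $g=\nabla f(\bar x)\in V$. It is KKT if $g$ is a nonnegative combination of the tight normals.

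Suppose $N\ne\emptyset$. The slacks $\langle n_j,\cdot\rangle$, $j\in N$, form a system on $V$. Its polyhedron is a pointed cone $K$, on which $\|\xi\|\asymp\langle\nu,\xi\rangle$. Let $X$, $J_K$ and $h_K$ be its layer, Jacobian and regularizer, and put $G(z)=\langle g,X(z)\rangle$. From $\nabla h_K(t\xi)=\nabla h_K(\xi)+\nu\log t$ and Lemma A.1 we get

$$X(z+\nu\log t)=tX(z),\qquad J_K\nu=X,\qquad \langle\nu,\nabla G\rangle=G,\qquad \|\nabla G\|+\|\nabla^2G\|\le C\|X\| .\tag{8}$$

A critical point is *nondegenerate* if the Hessian of $f$ restricted to $V^\perp$ is nonsingular and $g$ is orthogonal to no extreme ray of $K$.

Let $h_0$ be the part of $h$ that comes from the slacks outside $N$. For scores $y$ and $x=x(y)$, write

$$v=\nabla F(y),\qquad r=\|x-\bar x\|,\qquad \xi=\Pi(x-\bar x),\qquad z=\Pi\big(y-\nabla h_0(\bar x)\big).$$

**Lemma A.2.** *Let $\bar x$ be critical with $N\neq\emptyset$. For small $r$,*

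$$\|v\|\le Cr,\qquad X(z)=\xi+O(r\|\xi\|),\qquad \Pi v=\nabla G(z)+O(r\|\xi\|).$$

*If the restricted Hessian is nonsingular and $\|\nabla G(z)\|\ge c\|X(z)\|$, then also $r\le C\|v\|$. At a nondegenerate point these two conditions hold for all $z$.*

*Proof.* We have $v=Jg+O(r)$. Also $Jg=O(r)$, because $g\in V$ and $\|Jn_j\|\le\chi s_j$.

Next, $z=\nabla h_K(\xi)+O(r)$. Lemma A.1 for $K$ gives the estimate for $X(z)$, and also $J_K(z)=\nabla^2h_K(\xi)^{-1}+O(r\|\xi\|)$. The vector $v$ solves

$$\nabla^2h_K(\xi)\,\Pi v+\nabla^2h_0(x)\,v=\nabla f(x).$$

Projecting onto $V$ gives $\Pi v=\nabla^2h_K(\xi)^{-1}(g+O(r))$, which is the third estimate.

Projecting onto $V^\perp$ gives $\|(I-\Pi)\nabla f(x)\|\le C\|v\|$. With a nonsingular restricted Hessian, Taylor expansion then yields $r\le C(\|\xi\|+\|v\|)$. The lower bound on $\nabla G$ and the third estimate give $\|\xi\|\le C\|v\|$.

Finally, suppose the lower bound holds for no $c>0$. By (8) there is a sequence with $\|X\|=1$, $X\to\xi^*$ and $J_Kg\to0$. By Lemma A.1(iii), $g$ lies in the span of the normals tight at $\xi^*$. So $g$ is orthogonal to a nonzero face of $K$, and hence to an extreme ray. ∎

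### A.2 Sufficiency

The induction needs a class of sequences that is closed under magnification. Let $f$ be $C^2$ on an open set $U$. A *descent sequence* is

$$y_{k+1}=y_k-\eta_k(v_k+e_k),\qquad v_k=\nabla F(y_k),\qquad t_{k+1}=t_k+\eta_k\to\infty,\qquad t_0\ge1,$$

where the steps are positive and bounded, the $x_k$ lie in a compact subset of $U$, $\sum_k\eta_kt_k^2\|e_k\|^2<\infty$, and

$$F(y_{k+1})\le F(y_k)-\tfrac{\eta_k}2\|v_k\|^2+\tfrac{\eta_k}2\|e_k\|^2 .\tag{9}$$

Inequality (9) holds whenever $\nabla F$ is $1/\eta_k$-Lipschitz along the step. So gradient descent on a polytope with an admissible step is a descent sequence.

**Lemma A.3.** *If $f$ has countably many critical points in $U\cap P$, the outputs of every descent sequence converge to one of them.*

*Proof.* By (9), $\sum\eta_k\|v_k\|^2<\infty$. For $i\ge k$, Cauchy–Schwarz gives

$$\|y_i-y_k\|^2\le(t_i-t_k)\sum_{j\ge k}\eta_j\|v_j+e_j\|^2 .\tag{10}$$

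So $y$ changes by $o(1)$ over time intervals of bounded length. By Lemma A.1, so do $x$ and $v$. Summability then forces $v_k\to0$.

By Lemma A.1(iii), every limit point of $x_k$ is critical. The set of limit points is compact, connected and countable, so it is a single point. ∎

**Lemma A.4 (Magnification).** *Let a descent sequence converge to a nondegenerate critical point $\bar x$ with $N\ne\emptyset$. Suppose $\alpha_j:=\langle n_j,\nu\rangle\ge0$ for all $j\in N$. Then a tail of $\hat y_k=z_k+\nu\log t_k$, with times $\log t_k$, is a descent sequence on $K$ for*

$$\hat f(\xi)=\langle g,\xi\rangle-\sum_{j:\alpha_j>0}\alpha_j\log\langle n_j,\xi\rangle$$

*on $\hat U=\{\xi\in V:\langle n_j,\xi\rangle>0\text{ whenever }\alpha_j>0\}$.*

*Proof.* Take $k$ large, so that $r_k\asymp\|v_k\|$ by Lemma A.2.

*The magnified outputs are bounded.* Let $B_k=1/t_k+\sum_{i\ge k}\eta_i\|v_i\|^2$. Summing (9) and using $f(x_k)-f(\bar x)\le Cr_k$ gives $B_k\le C(\|v_k\|+1/t_k)$. Hence $B_k-B_{k+1}\ge c\eta_kB_k^2$. So $1/B_{k+1}-1/B_k\ge c\eta_k$, and $B_k=O(1/t_k)$.

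By (10), $\|y_i-y_k\|=O(1)$ when $t_k\le t_i\le2t_k$. On this range Lemma A.1(i) gives $\|\xi_i\|\ge c\|\xi_k\|$. Therefore $t_k\|\xi_k\|^2\le CB_k$, so $\|\xi_k\|=O(1/t_k)$. Thus $X(\hat y_k)=t_kX(z_k)$ is bounded.

*The magnified recursion.* We have $\hat F(z):=\hat f(X(z))=G(z)-\langle\nu,z\rangle$. Put $\hat\eta_k=\log(t_{k+1}/t_k)=(\eta_k/t_k)(1+O(1/t_k))$. Lemma A.2 and (8) give

$$\hat y_{k+1}=\hat y_k-\hat\eta_k\big(\nabla\hat F(\hat y_k)+\hat e_k\big),\qquad\|\hat e_k\|\le C\big(r_k+1/t_k+t_k\|e_k\|\big).$$

Since $\sum\eta_kr_k^2<\infty$ and $(\log t_k)^2/t_k$ is bounded, $\sum\hat\eta_k(\log t_k)^2\|\hat e_k\|^2<\infty$. Both $\hat\eta_k$ and $\|\hat y_{k+1}-\hat y_k\|$ tend to zero, and $\nabla^2\hat F$ is bounded on unit balls around the $\hat y_k$. So (9) holds eventually.

*Compactness.* By (9), $\hat f(X(\hat y_k))$ is bounded above. The outputs are bounded and no $\alpha_j$ is negative. So every slack with $\alpha_j>0$ stays bounded away from zero. ∎

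**Proof of Theorem 3.4(a).** We first record a genericity statement. For each face, consider the $C^1$ map $(x,g)\mapsto g-\nabla f(x)$, where $x\in U$ lies in the relative interior of the face and $g\in V$. Its domain and target have equal dimension. Its Jacobian is singular exactly when the restricted Hessian is. Its preimages of $\ell$ are the critical points of $f+\langle\ell,\cdot\rangle$ on that face, paired with their gradients.

Now use Sard's theorem and the fact that such maps preserve null sets. For almost every $\ell$, all critical points are nondegenerate, and their gradients avoid any null subsets of the spaces $V$ fixed in advance. In particular the critical points are countable, so Lemma A.3 applies.

We prove the following claim by induction on $b$.

*For every system satisfying (6) everywhere, every $C^2$ function $f$ on an open set, and almost every $\ell$, each descent sequence of $f+\langle\ell,\cdot\rangle$ converges, and its limit is KKT if it has at most $b$ tight slacks.*

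For $b=0$, a critical point has zero gradient. Now consider a face with $|N|=b\ge1$. Its cone satisfies (6), since every tight set of $K$ is a tight set of $P$. Also $\sum_j\alpha_j=\|\nu\|^2>0$, so points of $\hat U$ have at most $b-1$ tight slacks. By induction, for $g$ outside a null subset of $V$, every descent sequence of $\hat f$ converges to a KKT point $\hat\xi$.

Choose $\ell$ so that the critical gradients avoid these finitely many null sets. If a descent sequence converges to a point of the face, Lemma A.4 applies. The KKT condition at $\hat\xi$ then reads

$$g=\sum_{j:\alpha_j>0}\frac{\alpha_j}{\langle n_j,\hat\xi\rangle}n_j+\sum_{j\in N}\lambda_jn_j,\qquad\lambda_j\ge0 .$$

So the original limit is KKT. This proves the claim and part (a). ∎

### A.3 Necessity

Let $p$ be the Euclidean projection of $\nu$ onto $K$, and let $q=p-\nu$. Then $q$ is a nonnegative combination of the tight normals, and $\langle p,q\rangle=0$. We have $p\ne0$, because $\nu$ is positive on $K\setminus\{0\}$. Condition (6) fails at $\bar x$ exactly when $q\ne0$. Put $K_0=K\cap q^\perp$.

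**Lemma A.5.** *Let $P$ be bounded, and let $\bar x$ be critical with $q\ne0$. Suppose the Hessian restricted to $V^\perp$ is positive definite and $\langle g,\xi\rangle>0$ on $K_0\setminus\{0\}$. Then, for every admissible step, $\bar x$ attracts a nonempty open set of initializations.*

*Proof. Step 1: a reference ray.* Let $\xi(s)=X(-sq)$ for $s\ge0$. We claim that for some $\gamma\in(0,1/2]$,

$$\|\xi(s)\|\asymp1,\qquad\langle q,\xi(s)\rangle\le Ce^{-\gamma s}.\tag{11}$$

Exponential decay of this kind goes back to Cominetti & San Martín (1994).

By (8), $\frac d{ds}\langle\nu,\xi\rangle=-\langle q,\xi\rangle\le0$, so $\xi$ is bounded. Also

$$\sum_j\langle n_j,p\rangle\log\langle n_j,\xi\rangle=\langle p,-sq\rangle=0.$$

The weights are nonnegative and sum to $\|p\|^2>0$, so some slack is at least 1.

For the decay, decompose $\xi$ into extreme rays, and let $\zeta$ be the part on rays outside $K_0$. Then $\langle q,\xi\rangle=\langle q,\zeta\rangle\ge c\|\zeta\|$. Since $\xi-\zeta\in K$, we have $\zeta^\top J_K^{-1}\zeta\le\langle\nu,\zeta\rangle\le C\langle q,\xi\rangle$. Cauchy–Schwarz gives

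$$-\frac d{ds}\langle q,\xi\rangle=q^\top J_Kq\ge\gamma\langle q,\xi\rangle,$$

which proves (11).

*Step 2: the induction hypothesis.* Take $t_0$ large. Constants below may depend on $\eta$ but not on $t_0$. Put

$$t_k=t_0+k\eta,\qquad d_k=z_k+p\log t_k,\qquad \beta_k=t_k^{\gamma/4}.$$

Start in the open set where $r_0<C/t_0$ and $\|d_0\|<1$. It is nonempty, since it contains the scores of the point $\bar x+X(-p\log t_0)$.

Let $\chi$ be the constant of the cone, and let $r_*$ be small. We prove by induction that

$$r_k\le r_*,\qquad\|d_k\|\le\frac{\gamma}{4\chi}\log t_k .\tag{12}$$

Assume (12) up to index $k$. The next estimates then hold at all these indices. Since $t_kX(z_k)=X(d_k-q\log t_k)$, (11) and Lemma A.1(i) give

$$c\beta_k^{-1}\le t_k\|X(z_k)\|\le C\beta_k,\qquad t_k\langle q,X(z_k)\rangle\le C\beta_k^{-3}.\tag{13}$$

By compactness, $\langle g,\xi\rangle\ge c\|\xi\|-C\langle q,\xi\rangle$ on $K$. Hence $G(z_k)\ge c\|X(z_k)\|$. By (8) and Lemma A.2, this implies $r_k\le C\|v_k\|$. Taylor expansion also gives $f(x_k)-f(\bar x)\ge cr_k^2$. Descent therefore yields

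$$\sum_{i\le k}r_i^2\le C\big(f(x_0)-f(\bar x)\big)\le C/t_0 .\tag{14}$$

In particular $r_{k+1}\le Cr_k\le r_*$.

*Step 3: a Lyapunov function.* Put $u_i=t_i\nabla G(z_i)-p$ and $\Psi_i=t_iG(z_i)-\langle p,d_i\rangle$. For $i\le k$, Lemma A.2, (8) and (13) give

$$d_{i+1}-d_i=-\frac\eta{t_i}u_i+O\Big(\frac{r_i\beta_i}{t_i}+\frac1{t_i^2}\Big),\tag{15}$$

$$G(z_{i+1})-G(z_i)=-\eta\|\nabla G(z_i)\|^2+O\Big(\frac{r_i\beta_i^2}{t_i^2}+\frac{\beta_i^3}{t_i^3}\Big).$$

Moreover, $\langle p,\nabla G\rangle-G=\langle q,\nabla G\rangle=O(\langle q,X\rangle)$ by Lemma A.1(iii). Combining these three relations gives

$$\Psi_{i+1}-\Psi_i=-\frac\eta{t_i}\|u_i\|^2+O\Big(\frac{\beta_i^{-3}}{t_i}+\frac{r_i\beta_i^2}{t_i}+\frac{\beta_i^3}{t_i^2}\Big).$$

The errors here and in (15) have bounded sums, by (14), Cauchy–Schwarz and $\gamma\le1/2$.

We have $\Psi_0\le C$. For a lower bound, let $\hat\xi=t_kX(z_k)$. Since $\langle p,q\rangle=0$,

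$$\langle p,d_k\rangle=\sum_j\langle n_j,p\rangle\log\langle n_j,\hat\xi\rangle\le\|p\|^2\log(C\|\hat\xi\|).$$

So $\Psi_k\ge c\|\hat\xi\|-\|p\|^2\log(C\|\hat\xi\|)\ge-C$. It follows that $\sum_{i<k}\|u_i\|^2/t_i\le C$.

By (15) and Cauchy–Schwarz, $\|d_k\|\le C\sqrt{\log t_k}$. The next increment is $O(\beta_k/t_k)$. For large $t_0$ this proves (12) at $k+1$. Finally, (14) gives $r_k\to0$. ∎

**Proof of Theorem 3.4(b).** Let $q\neq0$, and take $g_0=\nu-\lambda q$ with $\lambda$ large. This vector is positive on $K_0\setminus\{0\}$ and negative somewhere on $K$. Both properties persist for $g\in V$ near $g_0$.

Let $x'$ range over the relative interior of the face of $\bar x$. The targets $x^\dagger=x'-g$ form an open subset of $\mathbb R^d$. For the loss $\frac12\|x-x^\dagger\|^2$, the gradient at $x'$ is $g$. So $x'$ has a feasible descent direction and is suboptimal, yet by Lemma A.5 it attracts an open set of initializations.

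At a vertex $V^\perp=\{0\}$, and the same argument applies to the linear loss $\langle g,x\rangle$. ∎
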